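# Relational Causal Discovery with Latent Confounders: A Short Completeness Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with latent confounders rests on orientation rules whose completeness is hard to prove. Negro et al. (2025) state that their relational algorithm, RelFCI, is sound and complete, and they refer the hard steps to the completeness proof for FCI. We show that the statement is false as printed: on a model with two entity types and one latent attribute, RelFCI deletes a true edge. We then give a short proof of a corrected theorem. Run separately in each perspective, the FCI rules return the maximally informative graph for every model. When the true graphs are generated by a common set of dependencies, RelFCI itself places only correct marks, and every circle it leaves is variant in the Markov equivalence class. One greedy vertex elimination proves both arrowhead and tail completeness, without using any earlier completeness theorem.

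## 1 Introduction

Conditional independences determine a causal graph only up to Markov equivalence. A discovery algorithm is *sound* if each edge mark it reports is shared by the whole equivalence class, and *complete* if it reports every shared mark. Negro et al. (2025) study these properties for relational data with latent confounders. Their main result, Theorem 3, is the following.

> **The RelFCI claim.** With perfect independence tests and a large enough hop threshold, RelFCI outputs a correct, maximally informative partial ancestral abstract ground graph (PAAGG), and hence a maximally informative partial ancestral relational model (PARM).

For a schema with one entity type, this is the theorem of Zhang (2008) without selection variables. For general schemas it is false, so **we do not prove the claim as printed**. Section 4.2 gives counterexamples, and Theorem 3 below is the corrected statement.

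Our main contribution is a short proof of completeness, which is the difficult part. Suppose that the edge ab has a circle at a. We delete vertices that could be sinks, postponing b for as long as possible, and orient every circle according to the deletion order. This produces an equivalent graph with an arrowhead at a. Postponing a instead produces one with a tail. The only result this argument imports is Dirac's lemma on chordal graphs.

## 2 Related Work

The shortest earlier proof we know combines Ali et al. (2005), for arrowheads, with Zhang (2008), for tails; Zhang (2007) outlines it. It first builds a representative graph and verifies it with the equivalence criterion of Spirtes and Richardson (1996). For each edge a ∘→ b, it then constructs a specially constrained orientation of the circle component. Finally it applies a sequence of mark changes, justified by Tian (2005) and Zhang and Spirtes (2005). Our proof needs neither the criterion, the constrained orientation, nor the mark changes. Zhang also treats selection variables, which Negro et al. and we exclude.

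Several ingredients are borrowed, although we prove them here. Lemma 1(i) is Zhang's property P1, which descends from Meek (1995) and Ali et al. (2005). Lemma 1(ii) is also known from Zhang (2008). The link criterion in Appendix B.3 is due to Richardson and Spirtes (2002), and the first two steps of that appendix adapt the shortest-path arguments of Ali et al. (2009). Deleting potential sinks is the idea of Dor and Tarsi (1992) for DAGs. It is related to the removable vertices and orders of Akbari et al. (2021) and Mokhtarian et al. (2023). To our knowledge, Lemmas 2 and 3 and their use for completeness are new.

RelFCI extends the RCD algorithm of Maier et al. (2013). Lee and Honavar (2015, 2016) found that abstract ground graphs can miss independences, and they characterized relational equivalence without latent variables. Our counterexamples do not depend on that defect. Wang and Zhou (2026) show that complete orientation under arbitrary background knowledge is NP-hard.

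## 3 Background

### 3.1 Relational Causal Models

A *relational variable* is a path in the schema together with an attribute of its last class. The first class is its *perspective*. A dependency q.Y → [I].X *yields* the ordered pair (r.Y, p.X) when r ∈ extend(p, q). This means that r is a valid path obtained by following p and then q, possibly cancelling a final segment of p that q retraces.

For each perspective B, the *latent abstract ground graph* (LAGG) is the DAG of yielded pairs within the hop threshold. The *maximal ancestral abstract ground graph* (MAAGG), written M_B, is its maximal ancestral graph over the observed nodes. Two nodes are adjacent in M_B exactly when no observed set d-separates them. The edge uv has a tail at u exactly when u is an ancestor of v in the LAGG. The m-separations of M_B are the observed d-separations of the LAGG (Richardson and Spirtes, 2002, Theorem 4.18).

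### 3.2 Ancestral Graphs

Graphs are finite, with at most one edge per pair, and ∗ stands for any mark. Every vertex is its own ancestor. A graph with edges → and ↔ is *ancestral* if an arrowhead at u on uv rules out a directed path from u to v. This implies:

**(A)** If u ∗→ v → w or u → v ∗→ w, and u and w are adjacent, then u ∗→ w.

An interior vertex of a path is a *collider* if both of its path edges have arrowheads at it. A path is *m-connecting* given Z if its noncolliders avoid Z and its colliders are ancestors of Z. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair is m-separated by some set. We write [M] for the class of MAGs with the same m-separations as M.

A triple of consecutive vertices is *unshielded* if its ends are nonadjacent. A path or cycle is *uncovered* if all its consecutive triples are unshielded. A path q_0, …, q_k, b, c *discriminates* b if q_0 and c are nonadjacent and q_1, …, q_k are colliders on it and parents of c. We allow k = 0, which is an unshielded triple.

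A *partial orientation* of M replaces some marks of M by circles, so that every edge has one of the forms ∘–∘, ∘→, → or ↔. A path in it is *potentially directed* if no edge has an arrowhead at its earlier end. A mark is *invariant* in a class if all members share it, and *variant* otherwise. The *maximally informative PAAGG* displays the marks invariant in [M_B] and has circles elsewhere. A PARM records such marks dependency by dependency.

A *hole* is a chordless cycle of length at least four, and a graph is *chordal* if it has none. These notions ignore marks.

**Dirac's lemma (1961).** If K is a clique of a chordal graph and is not the whole vertex set, then some vertex outside K has pairwise adjacent neighbors.

### 3.3 Assumptions

We use the setting of Negro et al. There are no selection variables, and the dependencies are acyclic on attributes. Intersection variables, if present, are ordinary nodes. Faithfulness and perfect tests mean that a query in perspective B returns m-separation in M_B.

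## 4 Relational Causal Discovery by Elimination

### 4.1 The Algorithm

RelFCI starts with the edges yielded by all potential dependencies and has three phases.

1. It tests every pair of nodes against every conditioning set. For each separable pair, it stores a separating set and deletes the dependencies that yield the pair.
2. It applies collider detection (CD).
3. It applies KNC, CA, MR3, R4–R10 and relational bivariate orientation (RBO) until nothing changes.

Each orientation is *propagated*, that is, copied to all edges yielded by the same dependency. The published pseudocode repeats some tests in the later phases, but after phase 1 these delete nothing. Appendix A lists the rules. We call all of them except RBO the *FCI rules*.

The *local* version of the algorithm starts from a complete graph in each perspective and deletes only the edge tested. It omits RBO and propagation.

### 4.2 Counterexamples to the Claim

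Take users U, groups G and a membership relationship R. Each user has one group, and a group has many users. Groups have an attribute A. In perspective U, write A for [U,R,G].A. For a user attribute X, write X for [U].X and X′ for the peer variable [U,R,G,R,U].X.

No valid path has more than four hops, so thresholds above four change nothing. Perspective U has no intersection variables.

**Counterexample 1.** Let users have observed attributes X and Y and a latent attribute L. The dependencies are

[U,R,G].A → [U].X,  [U,R,G,R,U].X → [U].Y,  [U].L → [U].X,  [U].L → [U].Y.

The model is acyclic, and its only latent attribute has no parents and only observed children. The LAGG for U has the edges

A → X,  A → X′,  X′ → Y,  X → Y′,  X′ → Y′,  L → X,  L → Y,  L′ → X′,  L′ → Y′.

The set {X′} separates Y from A. Indeed, a path from Y either passes through the noncollider X′ or begins Y ← L → X. In the second case it meets a collider at X or Y′, and neither is an ancestor of X′.

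No observed set separates A from Y′. Such a set must contain X′ to block A → X′ → Y′, and this opens A → X′ ← L′ → Y′. Hence M_U contains A → Y′.

The pairs (A, Y) and (A, Y′) are yielded by the same potential dependency, the only one between these attributes up to reversal. RelFCI deletes it and so loses a true edge.

Deleting only the tested edge would not repair the run. Since M_U contains the unshielded collider A → X ↔ Y, CD puts an arrowhead at X on XY. Propagation copies it to X′ on X′Y′, whereas M_U contains X′ → Y′. In both cases the output contradicts the true MAAGG, so the claim fails however the equivalence class is defined. ∎

Negro et al. (Appendix E) take it for granted that all MAAGGs come from one set of dependencies. The example shows that this must be a hypothesis.

**Definition 1.** A potential dependency is *live* if every pair it yields is adjacent. The family (M_B) is *uniform* if every edge is yielded by a live dependency, and ordered pairs yielded by the same live dependency carry the same marks. Its *relational class* ℛ then consists of the uniform families (M′_B), with M′_B ∈ [M_B], in which no directed path joins two nodes with the same attribute.

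By acyclicity, a uniform true family belongs to ℛ. Even then, soundness and completeness can refer to different classes.

**Counterexample 2.** Keep only A, X and the dependency [U,R,G].A → [U].X. Every MAAGG is a star directed away from A, so the family is uniform. RBO gives X ←∘ A ∘→ X′. No rule places a tail in a star whose center has no arrowhead, so this is the output.

The arrowhead at X is not invariant in [M_U], which contains X → A → X′. The circles are not variant in ℛ, where both edges have the same marks and A is a noncollider. Thus RelFCI is unsound for [M_U] and incomplete for ℛ. ∎

### 4.3 Soundness

From now on M is any MAG. Proofs omitted from this section are in Appendix B.

**Theorem 1.** *CD displays exactly the unshielded colliders of M. If a partial orientation of M displays all of them, then R5–R7 do not apply to it, and every other FCI rule turns it into another partial orientation of M.*

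### 4.4 Completeness

Call a partial orientation of M *closed* if it displays all unshielded colliders of M and no FCI rule changes it. It may contain extra marks, such as those placed by RBO or propagation.

Let P be obtained from the all-circle graph by applying CD and then exhausting only KNC, CA, MR3 and R4. Write **u ⇀ v**, and call v a *successor* of u, if uv is an edge with no arrowhead at u in P.

**Lemma 1.**

(i) *If a ∗→ b ∘–∗ c in P, then a ∗→ c in P.*

(ii) *If v ∗→ u in P, there is no ⇀-path from u to v.*

(iii) *Every closed partial orientation contains the arrowheads and tails of P.*

**Definition 2.** A vertex v ∈ W is *free in W* if it has no P-child in W and its successors in W are pairwise adjacent. A total order is *admissible* if every v is free in {w : w ≤ v}.

A vertex with no M-child in W is free in W, since two nonadjacent successors would form an undisplayed unshielded collider. So every nonempty set has a free vertex.

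**Lemma 2.** *Given an admissible order, replace each circle of P at u on uv by a tail if u < v, and by an arrowhead otherwise. The resulting graph belongs to [M].*

**Lemma 3.** *Let Q be closed and let b ∈ W. If no vertex of W other than b is free in W, then a → b in Q for every neighbor a ∈ W of b.*

**Theorem 2.** *Every circle of a closed partial orientation Q is variant in [M].*

*Proof.* Let Q have a circle at a on ab. By Lemma 1(iii), so does P. Starting from the full vertex set, delete free vertices other than b for as long as possible. Since Q does not contain a → b, Lemma 3 shows that a is deleted. Now delete the remaining vertices, always choosing a free one.

The reverse of the deletion order is admissible and has b < a. Lemma 2 therefore gives a member of [M] with an arrowhead at a. Since Q does not contain b → a either, exchanging a and b gives an admissible order with a < b, and hence a member with a tail at a. ∎

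We can now state the corrected form of the claim.

**Theorem 3.** *Under the assumptions of Section 3.3, the following hold.*

(a) *For every model, hop threshold and perspective, the local algorithm returns the maximally informative PAAGG.*

(b) *If (M_B) is uniform, RelFCI itself returns the correct adjacencies. Its arrowheads and tails are invariant in ℛ, and its circles are variant in [M_B]. Its output is the maximally informative PAAGG exactly when RBO and propagation place only marks invariant in [M_B].*

*Proof.* (a) A pair is separable exactly when it is nonadjacent, so the adjacencies are correct. The run depends only on the tests. Theorem 1 therefore applies to every member of [M_B], and every mark placed is invariant. The output is closed, so its circles are variant by Theorem 2.

(b) Exactly the live dependencies survive phase 1, so the adjacencies are correct. Fix a family in ℛ. By induction, the current graphs are partial orientations of its members. Theorem 1 covers the FCI rules, and uniformity covers propagation. In an RBO triple (a, b, c), the vertex b is a noncollider. A tail at a would thus give a → b → c, although a and c have the same attribute. The same argument applies at c.

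Each graph is closed when its orientation loop ends, and later propagation only removes circles. Theorem 2 shows that the remaining circles are variant. Finally, if RBO and propagation place only marks invariant in [M_B], the induction applies to every member of [M_B]. Otherwise the output contains a variant mark. ∎

In (b) the PARM records the same marks, so it inherits the same guarantees. With one entity type, RelFCI is the local algorithm, and (a) is the claim as printed.

## 5 Conclusion

Arrowhead and tail completeness both follow from one elimination order, even when other correct marks have been added. The relational steps of RelFCI need the qualifications in Theorem 3(b). Counterexample 1 shows that uniformity cannot be dropped, and Counterexample 2 shows that neither of the two classes can replace the other. We leave open the problem of finding rules that are complete for ℛ.

## Appendix A: Orientation Rules

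We state the FCI rules in the form of Zhang (2008). Negro et al. adopt these rules, although their appendix omits some side conditions. Sep denotes the stored separating set.

- **CD.** If (a, b, c) is unshielded and b ∉ Sep(a, c), orient a ∗→ b ←∗ c.
- **KNC.** If a ∗→ b ∘–∗ c is unshielded, orient b → c.
- **CA.** If a → b ∗→ c or a ∗→ b → c, and a ∗–∘ c, orient a ∗→ c.
- **MR3.** If x ∗→ b ←∗ y is unshielded, x ∗–∘ a ∘–∗ y, and a ∗–∘ b, orient a ∗→ b.
- **R4.** Suppose that q_0, …, q_k, b, c discriminates b, with k ≥ 1 and b ∘–∗ c. Orient b → c if b ∈ Sep(q_0, c), and q_k ↔ b ↔ c otherwise.
- **R5–R7.** These require, respectively, an uncovered cycle of ∘–∘ edges, a tail–tail edge, and a tail–circle edge. We do not need their conclusions.
- **R8.** If a ∘→ c and b → c, and a → b or a –∘ b, orient a → c.
- **R9.** If a ∘→ c, and an uncovered potentially directed path a, b, …, c has b nonadjacent to c, orient a → c.
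- **R10.** Suppose that a ∘→ c and p → c ← p′. If there are uncovered potentially directed paths from a to p and from a to p′ whose second vertices are distinct and nonadjacent, orient a → c.
- **RBO.** Let a = [I].X, b = [I,…,J].Y and c = [I,…,J,…,I].X, where the path from J to I has cardinality MANY. If a ∘–∘ b ∘–∘ c is unshielded and b ∈ Sep(a, c), orient a ←∘ b ∘→ c.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let q_0, …, q_k, b, c discriminate b in M, and let Z separate q_0 from c. Inductively q_i ∈ Z for i ≥ 1, since otherwise q_0, …, q_i, c is m-connecting. The full path must then be blocked at b, so b ∈ Z exactly when b is a noncollider. Together with (A), this settles CD and R4.

After CD, an unshielded triple not displayed as a collider is a noncollider of M. This gives KNC. Rule CA is (A), and R8 follows from ancestrality. In MR3, a is an M-parent of x or y, and (A) applies.

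The interior vertices of an uncovered potentially directed path are noncolliders. So if its first edge points forward in M, all its edges do. In R9, an arrowhead at a on ac would force this and make a an ancestor of c, which is impossible. In R10 it happens on one of the two paths, since a is a noncollider between their second vertices. Hence a → c in both cases.

In the same way, an uncovered cycle of ∘–∘ edges would be a directed cycle of M. So there is no such cycle, and R5 does not apply. The edges needed by R6 and R7 do not occur in partial orientations. ∎

### B.2 Proof of Lemma 1

The following facts hold in P and in every closed partial orientation.

**(C1)** If a ∗→ b ∘–∗ c, then a and c are adjacent.

**(C2)** Statement (A) holds for the displayed marks.

**(C3)** If x ∗→ b ←∗ y is unshielded, (x, a, y) is a noncollider of M, and a is adjacent to b, then a ∗→ b.

**(C4)** Let q_0, …, q_k, b, c be a path with k ≥ 1 and q_0 nonadjacent to c. Suppose that each of q_1, …, q_k is a displayed collider on it, and has an edge to c with no arrowhead at its own end. Then b → c or q_k ↔ b ↔ c.

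Facts (C1) and (C2) follow from closure under KNC and CA and agreement with M. In (C3), use MR3 if both marks at a on (x, a, y) are circles. Otherwise (C1) makes one of them a tail, and (C2) applies.

In (C4), we get q_1 → c from (C1), and the other edges q_i → c by induction on k. So R4 leaves no circle at b on bc. If that mark is an arrowhead, (C2) supplies the other arrowheads.

**Part (iii).** Follow the construction of P. By (C1)–(C4) and agreement with M, each mark placed is present in any closed partial orientation.

**Part (i).** We use induction on the time at which the arrowhead a ∗→ b was placed. Call arrowheads placed earlier *old*. All marks below refer to the final P. By (C1), every vertex with an arrowhead into b is adjacent to c. We use two observations.

1. If d → b, then d ⇀ c. Otherwise (C2) gives c ∗→ b.
2. If x ∗→ d is old, d ⇀ c, and x is adjacent to c, then x ∗→ c. This is (C2) when d → c, and the induction hypothesis otherwise.

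Consider the rule that placed a ∗→ b.

*CD*, from a ∗→ b ←∗ a′. If (a, c, a′) were a noncollider, (C3) would give c ∗→ b. So it is an unshielded collider, and a ∗→ c.

*MR3*, from x ∗→ b ←∗ y. Induction gives x ∗→ c ←∗ y, and (C3) gives a ∗→ c.

*CA.* If a → d ∗→ b, induction gives d ∗→ c, and (C2) applies. If a ∗→ d → b, use observations 1 and 2. The latter case also covers the arrowhead that R4 puts at the last vertex of its path.

*KNC*, from x ∗→ a → b with x nonadjacent to b. By observation 1, a ⇀ c. We are done if a → c. Otherwise induction gives x ∗→ c. Then (C1) excludes b ∘–∘ c, so a → b ∘→ c, and (C2) applies.

*R4*, on q_0, …, q_k, b, g, giving q_k ↔ b ↔ g with a ∈ {q_k, g}. It suffices to prove g ∗→ c, since q_k → g and (C2) then give q_k ∗→ c. By (C2), c → g is impossible. As c is adjacent to g, it is therefore none of the q_j.

It remains to exclude c ∘–∗ g, so assume it. There is no edge c ∗→ q_j with j ≥ 1, by (C4) applied to q_0, …, q_j, c, g. If every q_j is adjacent to c, observation 2 gives q_0 ∗→ c, contrary to (C1) for (q_0, c, g). Otherwise take the last q_j nonadjacent to c. Then j < k, and (C4) applied to q_j, …, q_k, b, c contradicts the circle at b.

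**Part (ii).** Take a shortest counterexample u = v_0 ⇀ ⋯ ⇀ v_k = v. It has k ≥ 2. If v_0 ∘–∗ v_1, part (i) gives v ∗→ v_1 and a shorter counterexample. Thus v_0 → v_1. The path is not directed, because M is ancestral, so it contains some v_{i−1} → v_i ∘–∗ v_{i+1}. Then (C1) and (C2) give v_{i−1} ⇀ v_{i+1}, which again shortens it. ∎

### B.3 Proof of Lemma 2

Call the new graph H. Its edges are → or ↔. Each edge u → v of H has u ⇀ v and u < v; for directed edges of P, the latter follows from admissibility. So if a directed path runs from u to v, then u < v, and an arrowhead at u on uv must already belong to P. This contradicts Lemma 1(ii). Hence H is ancestral.

Every unshielded collider of H is displayed in P. Indeed, (C1) excludes exactly one new arrowhead, and admissibility excludes two. It remains to show that H and M have the same m-separations. Maximality of H then follows, as their adjacencies agree.

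**Links.** Fix x, y ∉ Z and put T = Z ∪ {x, y}. A *link* is a path from x to y on which every vertex of Z is a collider and every collider is an ancestor of T. Following tails along a link shows that all its vertices are ancestors of T.

Every m-connecting path is a link. Conversely, a link with the fewest colliders is m-connecting. Otherwise some collider has a directed path avoiding Z to an endpoint, say y. Following the link from x until it first meets that path, and then following the path, gives a link with fewer colliders.

Let {G, G′} = {M, H}, and suppose that G has a link. Choose a shortest one, v_0, …, v_n. Among these, maximize the sum of the positions of its vertices in a fixed topological order of G. We show that it is a link in G′. Marks refer to G unless stated otherwise.

**Backtracking.** Let 0 < i < n, and let d ∉ {v_0, …, v_i} be adjacent to v_i. Take the largest j < i for which "v_j ∈ Z and v_j → d" fails. It exists because v_0 ∉ Z. There are two outcomes.

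- (α) The vertices v_j and d are nonadjacent. Then v_j, …, v_i, d discriminates v_i.
- (β) They are adjacent. Then every interior vertex of v_0, …, v_j, d that lies in Z is a collider on that path.

In outcome (β), statement (A) shows that the last edge is into d whenever v_j ∗→ v_{j+1} → d. This holds if j < i − 1. It also holds if v_i is a collider of the link and a parent of d.

**Step 1: each interior v_i is discriminated by a subpath, read in one of the two directions.** This is clear if v_{i−1} and v_{i+1} are nonadjacent. Otherwise, skipping v_i cannot give a link, so up to reversal v_{i−1} ∈ Z and v_{i−1} → v_{i+1}. Backtrack with d = v_{i+1}. Here j < i − 1, so (β) would give a shorter link. Thus (α) holds. Fix one such subpath for each i.

**Step 2: P displays every collider of the link.** Call a collider *hidden* if P does not display it. Its discriminating subpath has k ≥ 1, and by (C4) one of q_1, …, q_k is also hidden. Say that it *leans* toward the side on which these vertices lie.

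If there are hidden colliders, the first leans right and the last leans left. So there are successive hidden colliders v_l and v_r, with l < r, that lean toward each other. Each lies in the interior of the other's subpath. Therefore

v_l, …, v_{r−1} are parents of v_{r+1}, and v_{l+1}, …, v_r are parents of v_{l−1},

and all of v_l, …, v_r are colliders.

Suppose that G = M. The subpath from v_{l−1} to v_{r+1} is a link between its ends for every conditioning set. By maximality these ends are adjacent, and (A) gives v_{l−1} ↔ v_{r+1}. This edge shortens our link, a contradiction.

Suppose that G = H. If P displayed v_{l−1} ∗→ v_l, it would have v_l ∘–∗ v_{l+1}. Lemma 1(i) would then contradict v_{l+1} → v_{l−1}. So this arrowhead came from a circle, and v_{l−1} < v_l < v_{r+1}. By symmetry v_{r+1} < v_r < v_{l−1}, a contradiction.

**Step 3: each collider v_i has a directed path to T in P.** Assume v_i ∉ T, and take a shortest directed path v_i → d → ⋯ to T in G. It is chordless. So if P displays its first edge as directed, (C1) shows that P displays all of it.

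Suppose instead that v_i ∘–∗ d in P. Backtrack along a side of the link that does not contain d. By Step 2, outcome (α) contradicts (C1) or (C4). Thus (β) holds, with last edge into d.

If d is on the link, this gives a shorter link. If not, backtrack on both sides and join the two paths at d. The result is a link that either is shorter or replaces v_i by its child d. Both contradict our choice.

**Conclusion.** By Steps 2 and 3, the colliders of the link are colliders and ancestors of T in G′. Consider a noncollider and its subpath from Step 1. If k = 0, it remains a noncollider because G and G′ have the same unshielded colliders. If k ≥ 1, Step 2 and (C4) give it a tail in P. So the path is a link in G′. ∎

### B.4 Proof of Lemma 3

Call the strongly connected components of ⇀ *blocks*. By Lemma 1(ii), every edge inside a block is ∘–∘ in P. Blocks are chordal, since B.1 excludes uncovered cycles of such edges.

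We first record two consequences of the tail rules. They allow for the extra marks of Q.

**(T1)** Suppose that u ∗→ v in P, and that u, w, …, v is an uncovered ⇀-path with w nonadjacent to v. Then u → v in Q.

By the soundness of R9, M contains u → v. If the path is potentially directed in Q, then R9 leaves no circle at u on uv. Otherwise Q has a backward arrowhead on the path. Its interior vertices are noncolliders of M, so (C1) carries that arrowhead back to u. Then (C1) again leaves no circle at u on uv.

**(T2)** Let p, x_1, …, x_k, p′, with k ≥ 1, be an uncovered path on which P has no arrowhead at any x_i. If p → b ← p′ in Q, then Q does not have x_i ∘→ b for all i.

Suppose that it does. If Q also has no arrowhead at any x_i on the path, R10 applies at x_1. Otherwise (C1) carries such an arrowhead along the noncolliders to an end. This gives x_1 → p or x_k → p′, and R8 applies. Both cases contradict closure.

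**Setup.** Vertices with no M-child in W are free, so b is the only such vertex. Hence every vertex of W has a directed M-path to b inside W, and this is a ⇀-path. In particular, every neighbor of b in W is an M-parent of b.

For X ⊆ W, let ∂X be the set of successors of vertices of X that lie in W ∖ X. Dirac's lemma gives the following.

**(D)** Let X ⊆ W ∖ {b} be nonempty, and suppose that no vertex of X has a P-child in W. Then ∂X is not a clique, or X ∪ ∂X contains a hole.

Otherwise X would contain a free vertex.

Let X consist of the vertices of W ∖ {b} in the block of b. All their successors in W lead back to b, so they lie in this block. Thus X has no P-child in W and ∂X ⊆ {b}. By (D), X is empty. So every neighbor a ∈ W of b has a ∗→ b in P.

It remains to prove that S = {a ∈ W : a ∘→ b in Q} is empty.

**Step 1: if a ∈ S and a ⇀ c ∈ W, then c equals b or is adjacent to b.** Suppose not. Let X be the set of vertices reachable from c by ⇀-paths in W that avoid b and its neighbors. Then ∂X consists of neighbors of b.

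We claim that each p ∈ ∂X lies in the block of c, and that p = a or a ⇀ p. This is clear for p = a. For p ≠ a, take a shortest ⇀-path c = c_0, …, c_m = p with c_0, …, c_{m−1} ∈ X. It is chordless by Lemma 1(ii), and it remains uncovered when b is appended.

If some c_i is nonadjacent to a, take the first one. Then (T1), applied to a, c_{i−1}, c_i, …, c_m, b, contradicts a ∈ S. So a is adjacent to p, and a ⇀ p by Lemma 1(ii).

Now suppose that p is outside the block of c. Then p ⇀ a fails, so a ∗→ p in P. Also, some edge of the path has a forward arrowhead in P, which (C1) carries to c_{m−1} ∗→ p. Applying (C4) to c_{m−1}, p, a, b contradicts the circle at a. This proves the claim.

Every vertex of X reaches b through ∂X, so all of X ∪ ∂X lies in the block of c. By (D), ∂X contains nonadjacent vertices p and p′. Since X is connected, we can join them by a shortest path with interior in X. Its edges are ∘–∘ in P. Appending b at either end and using (T1) gives p → b ← p′ in Q. Thus neither vertex is a, and the path p, a, p′ contradicts (T2).

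**Step 2: S is empty.** Otherwise, restrict ⇀ to S and choose a strongly connected component X with no successor in S ∖ X. It lies in one block. By Step 1, each vertex of ∂X is b or a Q-parent of b. No vertex of X has a P-child in W: such a child cannot lie in X or equal b, and R8 excludes the Q-parents of b. So (D) applies.

If ∂X has nonadjacent vertices p and p′, join them by a shortest path with interior in X. Otherwise ∂X is a clique and X ∪ ∂X contains a hole. The hole meets X, and it meets ∂X because X is chordal. Take a maximal arc of it in X, together with its outer neighbors p and p′.

In both cases we obtain an uncovered sequence p, x_1, …, x_k, p′ with all x_i ∈ X and p, p′ ∈ ∂X. Lemma 1(ii) gives x_1 ⇀ p and x_k ⇀ p′. Neither end is b, since b is adjacent to every other vertex of X ∪ ∂X. So both ends are Q-parents of b.

If p ≠ p′, this contradicts (T2). If p = p′, the sequence is the whole hole. Then p lies outside the block of X, so x_1 ∗→ p in P. Applying (T1) to x_1, …, x_k, p gives x_1 → p → b in Q. Now R8 applies to x_1 ∘→ b, contrary to closure. ∎
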